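# Sharp Restrictions on the Marginals of Bivariate Pseudo Lack-of-Memory Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study which marginals are allowed by the pseudo weak lack-of-memory property of Ricci (2024) when the generator can be chosen freely. The lifetimes $X$ and $Y$ have densities $f_1,f_2$ and support $[0,\infty)$. For smooth densities, the standard property requires $f_1(0)+f_2(0)$ to dominate the supremum of an explicit function of the marginals. We prove that a generator can at best replace this supremum by the mean. In total variation form, this lower bound needs only $P(X=Y)<1$ and densities bounded near the origin. For log-concave densities, the bound and a tail condition are together necessary and sufficient, and we obtain best-possible bounds on the singular mass and on the joint survival function. For positive, continuously differentiable densities we give a less explicit necessary and sufficient condition. Finally, we show that the survival copula determines both marginals up to the unit of time, except for one explicit family of Marshall-Olkin type.

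## 1 Introduction

Marshall and Olkin (1967) say that a pair of lifetimes $(X,Y)$ has the weak lack-of-memory property when its survival function solves
$$\bar F(x+t,y+t)=\bar F(x,y)\,\bar F(t,t),\qquad x,y,t\ge 0. \tag{1.1}$$
This equation restricts the marginal survival functions $\bar F_1,\bar F_2$. Suppose that their densities $f_1,f_2$ are positive and continuously differentiable, and set
$$M(v)=\max_{i=1,2}\left(-\frac{f_i'}{f_i}\right)\left(\bar F_i^{-1}(v)\right),\qquad 0<v<1. \tag{1.2}$$
By Theorem 5.1 of that paper, a solution with these marginals and with $P(X=Y)=p$ exists if and only if
$$f_1(0)+f_2(0)\ \ge\ (1+p)\sup_{0<v<1}M(v). \tag{1.3}$$
Further results on the marginals of (1.1) are in Ghurye and Marshall (1984), Kulkarni (2006) and Lin et al. (2019). Kolev and Pinto (2018) treat prescribed marginals for a different weakening of (1.1).

Condition (1.3) excludes all marginals with an unbounded hazard rate. Marshall and Olkin (2015) obtain Gompertz marginals by raising $\bar F(x,y)$ in (1.1) to a power depending on $t$. Ricci (2024) considers the more general equation
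$$\bar F(x+t,y+t)=\bar F(x,y)\otimes_h\bar F(t,t),\qquad a\otimes_h b=h\left(h^{-1}(a)\,h^{-1}(b)\right), \tag{1.4}$$
where the generator $h$ is any increasing bijection of $[0,1]$. Mulinacci and Ricci (2025) prove that (1.4) holds for some $h$ exactly when the survival function of the residual lifetimes at each age $t$ is a distortion of $\bar F$.

In these last three papers a generator is chosen first, and admissible parameters are then found for it. In one dimension, every distribution has the pseudo lack-of-memory property for some generator (Ricci, 2024, Remark 3.1.1). One may therefore hope that every pair of marginals can be obtained from (1.4). We are not aware of earlier results on this question.

In this paper, we show that this is not so. If the densities are smooth and bounded near the origin and $p=P(X=Y)<1$, then, whatever the generator,
$$f_1(0)+f_2(0)\ \ge\ (1+p)\int_0^1M(v)\,dv. \tag{1.5}$$
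A total variation form of (1.5) holds without smoothness. Moreover, two densities that vanish at the origin force $X=Y$.

The bound cannot be improved. For log-concave densities that do not both vanish at the origin and satisfy a necessary tail condition, we construct a solution for every $p$ allowed by (1.5). For instance, Gompertz marginals with hazard rates $\alpha e^{\beta_1x}$ and $\alpha e^{\beta_2x}$ are admissible in Marshall and Olkin (2015) when $|\beta_1-\beta_2|\le\alpha$. They are admissible for some generator if and only if $|\beta_1-\beta_2|\le e\,\alpha$.

We also consider the case in which the survival copula is prescribed. Apart from one explicit family, the only freedom left is then the unit of time.

Section 2 fixes the notation, and Section 3 derives the regularity that (1.4) imposes. Section 4 contains the lower bound, its sharpness, and a criterion for smooth marginals that need not be log-concave. Section 5 deals with a prescribed copula, and Section 6 concludes.

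## 2 Preliminaries

As in Ricci (2024), all marginal distributions are absolutely continuous with support $[0,\infty)$. Thus each $\bar F_i$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$.

### 2.1 Pseudo Weak Distributions

**Definition 2.1.** A bivariate survival function is *pseudo weak* if it satisfies (1.4) for some generator. Two univariate distributions are *compatible* if they are the marginals of a pseudo weak survival function.

We use the solution of (1.4) given in equation (3.6) of Ricci (2024), in the following form.

**Theorem 2.2.** A survival function $\bar F$ is pseudo weak if and only if
$$\bar F(x,y)=\begin{cases}\psi\left(y+R_1(x-y)\right),&x\ge y,\\ \psi\left(x+R_2(y-x)\right),&x<y,\end{cases}\qquad R_i=\psi^{-1}\circ\bar F_i, \tag{2.1}$$
for a decreasing bijection $\psi:[0,\infty)\to(0,1]$.

Here $\psi$ is the survival function of $\min(X,Y)$, and $h(u)=\psi(-\log u)$ is a generator.

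### 2.2 Density-Quantile Functions

We compare distributions at equal survival levels, using the density-quantile functions (Parzen, 1979)
$$b_i=f_i\circ\bar F_i^{-1},\qquad b=f\circ\psi^{-1},$$
where $f$ is the density of $\psi$, when it exists. If $f$ is positive, then
$$\psi^{-1}(v)=\int_v^1\frac{dw}{b(w)}. \tag{2.2}$$

For fixed marginals and a positive measurable function $b$ on $(0,1)$, define
$$\bar F^{b}(x,y)=\inf\left\{w>0:\int_w^{\bar F_1(x-y)}\frac{dv}{b(v)}\le y\right\},\qquad x\ge y, \tag{2.3}$$
and symmetrically, with $\bar F_2$, for $x<y$. When $b$ comes from $\psi$, this is (2.1). Notice that $\bar F^b$ decreases when $b$ increases.

We write $f_i(0)$ for $f_i(0+)$ and set
$$S=f_1(0)+f_2(0),\qquad T=\text{total variation of }b_1-b_2\text{ on }(0,1).$$
If $f_i$ is positive and locally absolutely continuous, then $b_i'=(-f_i'/f_i)\circ\bar F_i^{-1}$. Hence $M=\max(b_1',b_2')$, and $f_i$ is log-concave exactly when $b_i$ is concave (see Bobkov, 1996). Suppose also that the densities are finite at the origin and vanish at infinity. Then $2M=b_1'+b_2'+|b_1'-b_2'|$ gives
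$$\int_0^1M(v)\,dv=\frac{S+T}{2}, \tag{2.4}$$
where the integral may be improper.

## 3 Regularity of Pseudo Weak Distributions

Proposition 3.3.1 of Ricci (2024) assumes a twice differentiable generator with positive derivative. A bound valid for all generators cannot rely on this, so we first derive the regularity we need. For the standard product, the corresponding facts are collected in Theorem 1 of Lin et al. (2019). For smooth generators, (C) below is equations (3.8) and (3.9) of Ricci (2024).

**Proposition 3.1.** Let $(X,Y)$ be pseudo weak with $P(X=Y)<1$. Then $\psi,\bar F_1,\bar F_2$ have densities $f,f_1,f_2$ on $(0,\infty)$ that are right-continuous, locally of bounded variation and locally bounded away from zero, and that vanish at infinity. The functions
$$q_i=(1-b_i/b)\circ\psi,\qquad i=1,2,$$
take values in $[0,1)$, and the following hold.

- **(A)** For every $y\ge0$, the function $s\mapsto q_i(s)f(s+y)$ is non-increasing on $(0,\infty)$.
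- **(B)** There is a non-decreasing $\kappa:(0,\infty)\to\mathbb R$ such that, with $W(s)=\exp\int_1^s\kappa$, the functions $fW$, $q_1/W$ and $q_2/W$ are non-increasing.
- **(C)** $q_1(0+)=P(X>Y)$ and $q_2(0+)=P(X<Y)$.

*Proof.* Since $\bar F$ is monotone in each variable, (2.1) shows that $R_i$ is $1$-Lipschitz. Let $D_i$ be the image under $R_i$ of the points of $(0,\infty)$ where $R_i$ is differentiable. This set has full measure. For the moment, define $q_i$ on $D_i$ by $q_i(R_i(z))=1-R_i'(z)$. Let $\nu$ be the law of $\min(X,Y)$.

*Step 1: an inequality between translates of $\nu$.* For $s=R_1(z)\in D_1$ and $0<\varepsilon<z$,
$$P(X>y+z,\ y<Y\le y+\varepsilon)=\psi(y+s)-\psi\left(y+s+\varepsilon q_1(s)+o(\varepsilon)\right),$$
where $o(\varepsilon)$ does not depend on $y$. The left-hand side is non-increasing in $z$. Integrate in $y$ against a continuous $\chi\ge0$ with compact support in $(0,\infty)$, divide by $\varepsilon$ and let $\varepsilon\to0$. The limit is $q_1(s)\int\chi(t-s)\,\nu(dt)$. The same argument applies to $q_2$, so
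$$q_i(s')\,\nu(s'+A)\le q_i(s)\,\nu(s+A) \tag{3.1}$$
for $s<s'$ in $D_i$ and Borel sets $A\subset(0,\infty)$. In particular, $q_i(s')>0$ implies $q_i(s)>0$.

*Step 2: the density $f$.* Let $s<s'$ in $D_i$ with $q_i(s')>0$, and put
$$c=\frac{\log q_i(s')-\log q_i(s)}{s'-s}.$$
Every partition of $[s,s']$ by points of $D_i$ has consecutive points $t<t+d$ with $q_i(t+d)\ge e^{cd}q_i(t)$. By (3.1), the measure $\mu(du)=e^{cu}\nu(du)$ then satisfies $\mu(d+A)\le\mu(A)$ for all Borel sets $A\subset(s',\infty)$. Since $d$ can be arbitrarily small, the distributional derivative of $\mu$ on $(s',\infty)$ is non-positive. So $\mu$ has a non-increasing density there.

If $q_1=q_2=0$, then $\bar F(x,y)=\psi(\max(x,y))$ and $X=Y$, which is excluded. By Step 1, the argument therefore applies to arbitrarily small $s'$. Hence $\nu$ has a right-continuous density $f$, and
$$\kappa(s)=\sup\{c:\ e^{ct}f(t)\text{ is non-increasing on }[s,\infty)\}>-\infty\qquad\text{for all }s>0.$$
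The density has no zero, since it would vanish from that point on while $\psi>0$. Thus $\kappa$ is finite and non-decreasing, and $f$ is locally of bounded variation and locally bounded away from zero. Also $f(t)\le e^{|\kappa(1)|}\int_{t-1}^tf$ for $t\ge2$, so $f$ vanishes at infinity.

*Step 3: (A), (B) and the marginal densities.* By Step 2 and the definition of $\kappa$,
$$q_i(s')\le q_i(s)\,e^{\kappa(s')(s'-s)},\qquad f(s')\le f(s)\,e^{-\kappa(s)(s'-s)}$$
for $s<s'$ in $D_i$. Multiplying these inequalities along finer and finer partitions gives (B) on $D_i$.

We may therefore replace $q_i$ by its right-continuous version on $(0,\infty)$, which changes at most countably many values. Then (B) holds everywhere, and (A) follows from (3.1) and right-continuity.

Put $\rho=1-q_i\circ R_i$. Then $\rho=R_i'$ almost everywhere, and $f_i=\rho\cdot(f\circ R_i)$ is a density of $\bar F_i$. This gives the formula for $q_i$ in the statement.

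It remains to bound $\rho$ from below. On a compact subinterval of $(0,\infty)$, (B) gives
$$\rho(z')\ge\rho(z)-K\left(R_i(z')-R_i(z)\right),\qquad z<z',$$
for some constant $K$. So $\rho'\ge-K\rho$ in the sense of distributions, and $e^{Kz}\rho(z)$ is non-decreasing there. Since $R_i$ is strictly increasing, $\rho$ is positive at points arbitrarily close to $0$. Hence $\rho$ is locally bounded away from zero.

*Step 4: (C).* For $x>y$, set
$$k(x,y)=q_1(R_1(x-y))\,f(y+R_1(x-y)).$$
A change of variable in (2.1) gives
$$\bar F(x,y)-\bar F(x,y')=\int_y^{y'}k(x,t)\,dt,\qquad y<y'\le x. \tag{3.2}$$
The function $k(\cdot,y)$ is right-continuous, and it is non-increasing by (A). It tends to zero because $f$ is integrable. So $\mu_1(dx,dy)=-k(dx,y)\,dy$ is a measure on $\{x>y>0\}$. By (3.2), it is the restriction of the law of $(X,Y)$ to that set. Moreover,
$$\mu_1(x-y>z,\ y>t)=q_1(R_1(z))\,\psi(t+R_1(z)).$$
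Letting $z\to0$, we get
$$\mu_1(x>y>t)=q_1(0+)\,\psi(t). \tag{3.3}$$
Taking $t=0$ proves (C) for $q_1$. The proof for $q_2$ uses the analogous measure $\mu_2$. $\square$

The next Proposition is the converse that we use in our constructions.

**Proposition 3.2.** Let $f_1,f_2$ be positive and continuous on $(0,\infty)$. Let $b\ge\max(b_1,b_2)$ be left-continuous and locally bounded on $(0,1)$, with $\int_0^{1/2}dv/b=\infty$. Define $\psi$ by (2.2), and put $f=b\circ\psi$ and $q_i=(1-b_i/b)\circ\psi$. Assume that (A) or (B) holds and that $q_1(0+)+q_2(0+)\le1$. Then $\bar F^b$ is a pseudo weak survival function with marginals $\bar F_1,\bar F_2$, and
$$P(X=Y)=1-q_1(0+)-q_2(0+).$$

*Proof.* Condition (B) implies (A), because
$$q_i(s)f(s+y)=\frac{q_i(s)}{W(s)}\cdot f(s+y)W(s+y)\cdot\frac{W(s)}{W(s+y)}$$
is a product of non-negative, non-increasing functions of $s$.

Under (A), the measures $\mu_1,\mu_2$ of Step 4 are well defined, and (3.2) and (3.3) hold for $\bar F^b$. Add to $\mu_1+\mu_2$ the measure $(1-q_1(0+)-q_2(0+))f(t)\,dt$, placed on the diagonal. By (3.3), the sum gives mass $\psi(t)$ to $(t,\infty)^2$. By (3.2), it then gives mass $\bar F^b(x,y)$ to $(x,\infty)\times(y,\infty)$. Theorem 2.2 completes the proof. $\square$

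## 4 Marginals of Pseudo Weak Distributions

### 4.1 A Lower Bound for Every Generator

**Proposition 4.1.** Let $(X,Y)$ be pseudo weak with $p=P(X=Y)<1$, and assume that the marginal densities are bounded near the origin. Then, for the versions given by Proposition 3.1, the limits $f_1(0)$ and $f_2(0)$ exist, $S>0$, and
$$f_1(0)+f_2(0)\ \ge\ \frac{1+p}{1-p}\,T. \tag{4.1}$$
Moreover, $b-b_1$ and $b-b_2$ are non-negative and non-decreasing, and $b(1-)=S/(1+p)$.

*Proof.* Put $a_i=b-b_i\ge0$. Since $a_i\circ\psi=q_if$, condition (A) with $y=0$ says that $a_i$ is non-decreasing. By (C), as $v\to1$,
$$\frac{a_1+a_2}{b}\to1-p,\qquad\frac{b_1+b_2}{b}\to1+p.$$
The second limit shows that $b$ is bounded near $1$, so each $a_i(1-)$ is finite. The first shows that $a_1+a_2$ is not identically zero and that
$$b(1-)=\frac{a_1(1-)+a_2(1-)}{1-p}>0.$$
Hence $b_i=b-a_i$ has a limit at $1$, and $S=(1+p)\,b(1-)>0$. Finally, $b_1-b_2=a_2-a_1$, so
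$$T\le a_1(1-)+a_2(1-)=(1-p)\,b(1-)=\frac{1-p}{1+p}\,S.\qquad\square$$

For locally absolutely continuous densities, (2.4) shows that (4.1) is the same as (1.5).

**Remark 4.2.** If both marginal densities tend to zero at the origin, then $X=Y$ almost surely. This covers all lognormal distributions, and all Weibull and gamma distributions with shape parameter greater than $1$. Two different distributions from this list are never compatible, however close they are.

### 4.2 Log-Concave Marginals

We now show that (4.1) is sharp. For log-concave densities, define
$$b_-(v)=\int_0^vM(w)\,dw,\qquad b_+(v)=b_-(v)+\frac{S-T}{2}.$$

**Proposition 4.3.** Two distributions with log-concave densities are compatible if and only if
$$T\le S\qquad\text{and}\qquad\int_0^{1/2}\frac{dv}{b_1(v)+b_2(v)}=\infty. \tag{4.2}$$
If (4.2) holds and $S>0$, then the pseudo weak distributions with these marginals have the following properties.

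1. The set of values of $P(X=Y)$ is exactly $\left[0,\frac{S-T}{S+T}\right]$.
2. Each of them satisfies
$$\bar F^{b_+}\le\bar F\le\bar F^{b_-}. \tag{4.3}$$
3. The upper bound in (4.3) is one of them, and the lower bound is a uniform limit of them.

*Proof.* We begin with necessity. If $X=Y$, then $b=b_1=b_2$ and $T=0$. Otherwise $T\le S$ by Proposition 4.1, since log-concave densities are bounded. In both cases $b_1+b_2\le2b$, so the integral in (4.2) diverges by (2.2).

Conversely, assume (4.2). If $S=0$, then $T=0$, the marginals coincide, and we can take $X=Y$. So let $S>0$. For $0\le c\le(S-T)/2$ and $n>c$, put
$$b_{c,n}(v)=b_-(v)+\min(c,nv).$$
We check the hypotheses of Proposition 3.2 for $b=b_{c,n}$.

The function $M$ is the maximum of two non-increasing functions, so $b_{c,n}$ is concave. Each $b_{c,n}-b_i$ is non-decreasing and vanishes at $0$.

Near $0$ both $b_i'$ are positive, so $b_-\le b_1+b_2$ there. By concavity, $b_-(v)\ge v(S+T)/2$. Thus $b_{c,n}$ is at most a constant multiple of $b_1+b_2$ near $0$, and $\int_0^{1/2}dv/b_{c,n}=\infty$.

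Since $b_{c,n}$ is concave, the associated density $f$ is log-concave. Therefore
$$q_i(s)f(s+y)=(b_{c,n}-b_i)(\psi(s))\cdot\frac{f(s+y)}{f(s)}$$
is a product of non-negative, non-increasing functions of $s$, which proves (A). Finally, by (2.4),
$$1-q_1(0+)-q_2(0+)=\frac{S}{(S+T)/2+c}-1\ge0.$$

So $\bar F^{b_{c,n}}$ is pseudo weak. As $c$ varies, its singular mass covers the interval in statement 1. Proposition 4.1 excludes all other values below $1$, and the value $1$ requires $T=0$.

For statement 2, the case $X=Y$ gives $b=b_-$. Otherwise, Proposition 4.1 gives $db\ge b_i'\,dv$ as measures for both $i$, hence $db\ge M\,dv$. So $b-b_-$ is non-decreasing. It starts from $0$ and its limit at $1$ is at most $S-(S+T)/2$. Therefore $b_-\le b\le b_+$, and (4.3) follows from (2.3).

For statement 3, the choice $c=0$ gives the upper bound. For $c=(S-T)/2$, we have $b_{c,n}\le b_+$, with equality on $[c/n,1)$. By (2.3), this gives $0\le\bar F^{b_{c,n}}-\bar F^{b_+}\le c/n$. $\square$

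The integral condition in (4.2) is automatic if $b_1/b_2$ or $b_2/b_1$ is bounded near $0$. When $S=T$, the two bounds coincide and the pseudo weak distribution is unique. Kendall's tau and Spearman's rho are monotone and continuous in the copula, so (4.3) also gives their exact infimum and supremum over all generators.

#### 4.2.1 Examples

**Example 4.4.** Consider Gompertz marginals with hazard rates $\alpha e^{\beta_ix}$. Their densities are log-concave and
$$b_i(v)=v(\alpha-\beta_i\log v).$$
Here $M$ is unbounded, so the standard property is impossible.

In the model of Marshall and Olkin (2015), the minimum has hazard rate $\alpha_0e^{\beta_0x}$. In our notation, the constraints of that model (see also equation (9) in Mulinacci and Ricci, 2025) are
$$\beta_0\ge\max(\beta_1,\beta_2),\qquad\alpha_0-\beta_0\ge\alpha-\min(\beta_1,\beta_2),\qquad\alpha_0\le2\alpha.$$
They can be met if and only if $|\beta_1-\beta_2|\le\alpha$.

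On the other hand, $S=2\alpha$, $T=2|\beta_1-\beta_2|/e$, and the integral in (4.2) diverges. So the marginals are compatible if and only if
$$|\beta_1-\beta_2|\le e\,\alpha.$$
For $\beta_1>\beta_2$, a generator that works in the whole range is obtained from $b_-$. This function equals $b_1$ on $(0,1/e]$ and $b_2+(\beta_1-\beta_2)/e$ on $[1/e,1)$.

**Example 4.5.** For exponential marginals with rates $\gamma_1\ge\gamma_2$, we have
$$b_-(v)=\gamma_1v,\qquad b_+(v)=\gamma_1v+\gamma_2.$$
The upper bound in (4.3) is a standard Marshall-Olkin distribution. Hence no generator increases the largest possible concordance, or the largest singular mass $\gamma_2/\gamma_1$.

The gain is on the side of negative dependence. For $\gamma_1=\gamma_2=\gamma$, the lower bound is
$$\max\left(e^{-\gamma x}+e^{-\gamma y}-1,\,0\right).$$
So Kendall's tau can be arbitrarily close to $-1$, while it is non-negative under (1.1) with these marginals.

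### 4.3 General Smooth Marginals

Without log-concavity, (4.2) is no longer sufficient, as Example 4.7 will show. In this subsection, $f_1$ and $f_2$ are positive and continuously differentiable on $[0,\infty)$.

For a non-increasing $m:(0,1]\to\mathbb R$, consider the linear equation
$$B'=m+\Gamma_mB,\qquad\Gamma_m=\max\left(0,\frac{b_1'-m}{b_1},\frac{b_2'-m}{b_2}\right). \tag{4.4}$$
Let $B_{m,\varepsilon}$ be its absolutely continuous solution on $[\varepsilon,1]$ with initial value $\max(b_1(\varepsilon),b_2(\varepsilon))$. It satisfies
$$(B-b_i)'\ge(B-b_i)\,\frac{b_i'-m}{b_i},$$
so it stays above $b_1$ and $b_2$. Hence $B_{m,\varepsilon}$ increases as $\varepsilon\downarrow0$. Its limit $B_m$ is either identically infinite or a solution of (4.4) on $(0,1]$.

**Proposition 4.6.** Let $f_1,f_2$ be positive and continuously differentiable on $[0,\infty)$, and let $0\le p<1$. A pseudo weak distribution with these marginals and with $P(X=Y)=p$ exists if and only if some non-increasing $m$ satisfies
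$$S\ge(1+p)B_m(1)\qquad\text{and}\qquad\int_0^{1/2}\frac{dv}{B_m(v)}=\infty. \tag{4.5}$$
If both densities are log-convex, it exists if and only if the first inequality holds for some constant $m\in[M(0+),M(1)]$.

*Proof.* Fix $v$ and a number $B\ge\max(b_1(v),b_2(v))$. For $m\ge M$, the right-hand side of (4.4) equals $m$. For $m\le M$, it equals
$$\max_{i=1,2}\left[b_i'+\left(\frac{B}{b_i}-1\right)(b_i'-m)\right],$$
which is non-increasing in $m$. Consequently,
$$\text{moving } m(v) \text{ towards } M(v) \text{ does not increase the right-hand side of (4.4).} \tag{4.6}$$

*Necessity.* Take $m=\kappa\circ\psi^{-1}$. By (2.2), condition (B) says that
$$b(v)\exp\left(-\int_{1/2}^v\frac mb\right)\qquad\text{and}\qquad\left(1-\frac{b_i(v)}{b(v)}\right)\exp\left(\int_{1/2}^v\frac mb\right) \tag{4.7}$$
are non-decreasing in $v$. The first function shows that the singular part of $db$ is non-negative and that $b'\ge m$ almost everywhere. The second gives $b'\ge m+b\,(b_i'-m)/b_i$ almost everywhere. Thus
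$$db\ge(m+\Gamma_mb)\,dv.$$

To make $m$ finite at $1$, replace it by $\max(m,c)$, where $c$ is the smaller of $m(1/2)$ and $\min_{[1/2,1]}M$. By (4.6), the last inequality is preserved. An integrating factor now gives $b\ge B_{m,\varepsilon}$ on $[\varepsilon,1)$, hence $b\ge B_m$. Then (4.5) follows from $b(1-)=S/(1+p)$ and (2.2).

*Sufficiency.* Put
$$b(v)=B_m(v)+c\,\mathbf 1_{\{v>1/2\}}\exp\int_{1/2}^v\Gamma_m,$$
where $c\ge0$ is chosen so that $b(1)=S/(1+p)$. This function solves (4.4), apart from an upward jump at $1/2$. So the functions in (4.7) are non-decreasing, and (B) holds with $\kappa=m\circ\psi$. Also $q_1(0+)+q_2(0+)=1-p$, so Proposition 3.2 applies.

*Log-convex densities.* Now $M$ is continuous, non-negative and non-decreasing. Given $m$, let $v_0=\sup\{v:m(v)\ge M(v)\}$, with $v_0=0$ if the set is empty. For $v\neq v_0$, the constant $M(v_0)$ lies between $m(v)$ and $M(v)$. By (4.6), replacing $m$ by this constant does not increase $B_m$.

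Conversely, let a constant $m\le L:=M(1)$ satisfy the first inequality in (4.5). If $B_m(v)\le Lv$ for all $v$, the integral diverges. Otherwise, choose $\varepsilon$ with $B_m(\varepsilon)>L\varepsilon$ and change $m$ to $L$ on $(0,\varepsilon]$. The new solution equals $Lv$ on $(0,\varepsilon]$ and stays below the old one afterwards. It therefore satisfies both conditions in (4.5). $\square$

**Example 4.7.** Let $\bar F_i(x)=(1+x)^{-\alpha_i}$ with $\alpha_1>\alpha_2>0$. These densities are log-convex, with $b_i(v)=\alpha_iv^{1+1/\alpha_i}$ and $M=b_1'$. Condition (4.2) always holds, since $T=\alpha_1-\alpha_2$. By (1.3), the standard property requires $\alpha_2\ge1$. We show that the marginals are
$$\text{compatible if }\ \alpha_2\ge e^{-\alpha_1},\qquad\text{not compatible if }\ \alpha_2\le e^{-\alpha_1-1}.$$

For $m=0$, equation (4.4) gives $B_{0,\varepsilon}(1)\ge b_2(1)\,b_1(\varepsilon)/b_2(\varepsilon)$, which tends to infinity.

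For a constant $0<m\le\alpha_1+1$, let $v_m$ solve $b_1'(v_m)=m$. Then $B_m(v)=mv$ up to $v_m$. The function $u=B_m/b_1-1$ satisfies $u(v_m)=1/\alpha_1$ and $u'\ge-mu/b_1$. Since $m\int_{v_m}^1dv/b_1=\alpha_1+1-m$, we obtain
$$B_m(1)\ge\alpha_1+e^{m-\alpha_1-1}.$$
As $S=\alpha_1+\alpha_2$, this proves the second claim.

For $m=1$, the expression
$$\frac{b_i'(v)-1}{b_i(v)}=\frac1v\left(1-\frac{v^{-1/\alpha_i}-1}{\alpha_i}\right)$$
is largest for $i=1$. So the bound on $B_m(1)$ is an equality when $m=1$, which proves the first claim.

## 5 Marginals for a Given Dependence Structure

If $\bar F$ is pseudo weak, then so is every rescaling $\bar F(ax,ay)$ with $a>0$, and it has the same survival copula. We determine when the copula allows any other marginals. Write $e_\beta(x)=(e^{\beta x}-1)/\beta$ for $\beta>0$, and $e_0(x)=x$.

**Proposition 5.1.** Let $\bar F$ be pseudo weak. The following are equivalent.

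1. Some pseudo weak survival function has the same survival copula as $\bar F$ and is not a rescaling of $\bar F$.
2. Possibly after exchanging the coordinates,
$$\bar F(x,y)=g\Big(\lambda_1e_\beta(x)+\lambda_2e_\beta(y)+\lambda_0e_\beta\big(\max(x-c,y)\big)\Big) \tag{5.1}$$
for some $\beta,c,\lambda_0,\lambda_1,\lambda_2\ge0$ and a decreasing bijection $g:[0,\infty)\to(0,1]$.

For $\beta=c=0$, (5.1) is the shock model in Proposition 3.3.3 of Ricci (2024). For $c=0$, it has the form studied in Mulinacci (2018). The parameter $c$ delays the effect of the common shock on $X$.

The idea of the proof comes from web geometry. Equation (1.4) provides a flow that preserves the horizontal lines, the vertical lines and the level curves of the copula. By a result going back to Cartan (1908), a smooth planar three-web has two independent symmetries of this kind only if it is locally equivalent to three families of parallel lines. Our functions need not be smooth, and we need a global statement, so we argue directly.

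*Proof.* Assume statement 2. After rescaling $g$, we may suppose that $\lambda_0+\lambda_1+\lambda_2=1$. The argument of $g$ is then $e_\beta(\varphi(x,y))$, where $\varphi(0,0)=0$ and $\varphi(x+t,y+t)=\varphi(x,y)+t$. So every survival function of the form (5.1) is pseudo weak.

For $\beta>0$, the vector $\left(e_\beta(X),\,e^{\beta c}e_\beta(Y)\right)$ has survival function
$$g\left(\lambda_1x+\lambda_2e^{-\beta c}y+\lambda_0e^{-\beta c}\max(x-e_\beta(c),y)\right).$$
This has the form (5.1) with $\beta=0$. The inverse transformation leads from $\beta=0$ to any $\beta>0$. These transformations preserve the copula and are not linear, so statement 1 holds.

Now assume statement 1, and call the second survival function $\tilde F$. If $X=Y$, then (5.1) holds with $\lambda_1=\lambda_2=c=0$. So, exchanging the coordinates if needed, let $P(X>Y)>0$. Write
$$\bar F=\psi\circ\varphi,\qquad\varphi(x,y)=y+R(x-y),$$
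where $R(z)=R_1(z)$ for $z\ge0$ and $R(z)=z+R_2(-z)$ for $z<0$.

By Proposition 3.1, the right derivative $r$ of $R$ takes values in $[0,1]$, and $0<r<1$ on some interval $(0,\delta)$. All jumps of $r$ are upward, by (B) away from $0$ and by (C) at $0$. On the strip $0<x-y<\delta$, the function $\bar F$ is strictly decreasing in both variables. Hence the copula is not $\min(u,v)$, and Proposition 3.1 applies to $\tilde F=\tilde\psi\circ\tilde\varphi$ as well.

*Step 1: a linear equation.* Let $\sigma_i=\bar F_i^{-1}\circ\tilde F_i$ for $i=1,2$, and $\sigma_0=\psi^{-1}\circ\tilde\psi$. Equality of the copulas gives
$$\varphi\left(\sigma_1(x+t),\sigma_2(y+t)\right)=\sigma_0\left(\tilde\varphi(x,y)+t\right).$$
By Proposition 3.1, each $\sigma_j$ is locally bi-Lipschitz on $(0,\infty)$ and has a right derivative everywhere there. The functions $A_j=\sigma_j'\circ\sigma_j^{-1}$ are positive, right-continuous and locally bounded, and
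$$\sigma_j^{-1}(x)=\int_0^x\frac{dt}{A_j(t)}\to\infty\qquad\text{as }x\to\infty. \tag{5.2}$$
Differentiating at $t=0+$, we obtain
$$r(z)A_1(y+z)+(1-r(z))A_2(y)=A_0(y+R(z)) \tag{5.3}$$
whenever $R$ is differentiable at $z$ and $y>\max(0,-z)$. Since $\tilde F$ is not a rescaling of $\bar F$, the functions $A_1$ and $A_2$ are not both equal to the same constant.

Let $\chi_\varepsilon$ be a smooth probability density supported in $(0,\varepsilon)$, and put
$$A_j^\varepsilon(y)=\int A_j(y+u)\,\chi_\varepsilon(u)\,du.$$
These functions are smooth, satisfy (5.3), and converge pointwise to $A_j$. So, for all small $\varepsilon$, the functions $A_1^\varepsilon$ and $A_2^\varepsilon$ are not both equal to the same constant. Fix such an $\varepsilon$.

*Step 2: the functions $A_j^\varepsilon$.* Put $\Delta(z,y)=A_1^\varepsilon(y+z)-A_2^\varepsilon(y)$. It cannot vanish on all of $(0,\delta)\times(0,\infty)$, since $A_1^\varepsilon$ and $A_2^\varepsilon$ would then equal the same constant. So there are $y_0>0$ and an open interval $I\subset(0,\delta)$ on which $\Delta(z,y_0)\ne0$. On $I$, equation (5.3) reads
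$$R'(z)=\frac{A_0^\varepsilon(y_0+R(z))-A_2^\varepsilon(y_0)}{\Delta(z,y_0)},$$
so $R$ is smooth there.

For $x-y\in I$, write (5.3) as
$$A_1^\varepsilon(x)\,\varphi_x+A_2^\varepsilon(y)\,\varphi_y=A_0^\varepsilon(\varphi).$$
Differentiate in $x$ and divide by $\varphi_x$. Do the same in $y$, and subtract. The result is
$$\partial_y\Delta(z,y)=\theta(z)\,\Delta(z,y),\qquad\theta=-\left(\log\frac r{1-r}\right)'.$$
Thus $\Delta(z,y)=d(z)e^{\theta(z)y}$ on $I\times(0,\infty)$, with $d$ smooth and nowhere zero.

Since $\partial_z\Delta$ depends only on $y+z$, we have $(\partial_z-\partial_y)\partial_z\Delta=0$. The coefficient of $y^2e^{\theta(z)y}$ in this identity is $d(z)\theta'(z)^2$. So $\theta$ is constant on $I$.

Fix $z\in I$. Use $(A_1^\varepsilon)'(y+z)=d'(z)e^{\theta y}$, then the definition of $\Delta$, and then (5.3). We obtain constants $a,a_0,a_1,a_2$ such that, for $t>\delta$ and $j=0,1,2$,
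$$A_j^\varepsilon(t)=\begin{cases}at+a_j,&\theta=0,\\ a+a_je^{\theta t},&\theta\ne0.\end{cases} \tag{5.4}$$

*Step 3: the function $R$ on the whole line.* For any $z$, we can take $y$ so large that (5.4) applies to all three terms of (5.3). If $\theta=0$, this gives
$$(az+a_1-a_2)\,R'(z)=aR(z)+a_0-a_2$$
almost everywhere. If $\theta\ne0$, put $w=e^{-\theta z}$ and $Q(w)=e^{-\theta R(z)}$. Then $r=wQ'/Q$, and
$$(a_1-a_2w)\,Q'(w)=a_0-a_2Q(w)$$
almost everywhere.

In both cases the coefficient of the derivative is not identically zero, because $d\neq0$. Away from its zero, the solution is smooth, and differentiating the equation shows that its second derivative vanishes. So $R$, or $Q$ respectively, is piecewise affine with at most one corner.

*Step 4: $\theta\le0$.* Suppose that $\theta>0$. On each affine piece of $Q$ that meets the range $0<z<\delta$, the ratio $r/(1-r)$ is a constant multiple of $e^{-\theta z}$. Hence Step 2 produces this same $\theta$ for every small $\varepsilon$.

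Letting $\varepsilon\to0$ in (5.4), we see that $A_1$ and $A_2$ are linear combinations of $1$ and $e^{\theta t}$ on $(\delta,\infty)$. Positivity and (5.2) force both to be constant there. Then $\Delta(z,y)$ is bounded as $y\to\infty$, which contradicts $\Delta=d(z)e^{\theta y}$.

*Step 5: conclusion.* Put $\beta=-\theta\ge0$, and let the corner be at $z=c$, with $c=0$ if there is none. Recall that $0\le r\le1$ and that $r$ jumps upward. For $\beta>0$, the function $Q$ is therefore convex, with non-negative slopes and intercepts. So
$$Q(w)=\lambda_1w+\lambda_2+\lambda_0\max\left(we^{-\beta c},1\right),\qquad\lambda_0,\lambda_1,\lambda_2\ge0,$$
that is,
$$e^{\beta\varphi(x,y)}=\lambda_1e^{\beta x}+\lambda_2e^{\beta y}+\lambda_0e^{\beta\max(x-c,y)}.$$
For $\beta=0$, the same reasoning gives $\varphi=\lambda_1x+\lambda_2y+\lambda_0\max(x-c,y)$ up to an additive constant. Exchanging the coordinates if $c<0$, we obtain (5.1). $\square$

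**Example 5.2.** Several examples of Ricci (2024) have $\bar F_i(x)=h\left((1+x)^{-\alpha_i}\right)$ and $\psi(t)=h(e^{-\lambda t})$. For these,
$$\frac{r(z)}{1-r(z)}=\frac{\alpha_1}{\lambda(1+z)-\alpha_1},\qquad z>0.$$
Under (5.1), this ratio is piecewise a constant multiple of $e^{\beta z}$. So, for every generator that makes these examples survival functions, the copula determines both marginals up to a common scale.

## 6 Conclusions

We have measured how much a free generator enlarges the set of marginals allowed by the weak lack-of-memory property. For lifetimes that are not almost surely equal and have densities bounded near the origin, the supremum in the Marshall-Olkin condition can at best be replaced by a mean.

For log-concave densities this bound is exact, subject to the tail condition in (4.2), and it comes with best-possible bounds on the singular mass and on the joint survival function. For positive, continuously differentiable densities our criterion is exact but not in closed form. It involves a monotone function, which reduces to one real parameter in the log-convex case. Section 4 does not cover densities that are unbounded at the origin.

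Finally, outside the family (5.1), the dependence structure and the marginals cannot be chosen separately: the survival copula fixes the whole distribution up to the unit of time.
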